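\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[Approximate Kolmogorov superpositions by rounding]{Approximate Kolmogorov Superpositions of Class $C^2$:\\ A Short Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that every $\alpha$-H\"older function on $[0,1]^d$ is approximated to order $N^{-\alpha}$ by an explicit Kolmogorov superposition with $N$ terms, $C^2$ outer functions and strictly increasing $C^2$ inner functions, a result stated by Song, Cheng, Toscano and Wang. We keep their inner functions and read them as $N$ ways of rounding to one fixed grid. The proof then reduces to a count in one variable. It yields a smaller constant, with a single outer function and about $N$ times fewer samples. We also show that the outer functions originally proposed do not give uniform convergence, and that the original estimate holds once they are corrected at the row ends.
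\end{abstract}

\maketitle

\section{Introduction}

Kolmogorov \cite{Kol} proved in 1957 that addition and univariate functions suffice to express all continuous functions on a cube: {\em for $d\ge2$ there are continuous functions $\psi_{p,q}$ on $[0,1]$ such that each $f\in C([0,1]^d)$ has the form
\begin{equation}
f(\bs x)=\sum_{q=0}^{2d}g_q\Big(\sum_{p=1}^d\psi_{p,q}(x_p)\Big)
\end{equation}
with continuous $g_q$.} Lorentz \cite{Lor} reduced the outer functions $g_q$ to one, and Sprecher \cite{Spr} obtained the inner functions $\psi_{p,q}$ from shifts and multiples of one function. By a theorem of Vitushkin \cite{Vit}, the univariate functions cannot in general be as smooth as $f$. Their roughness is a standard objection to using the theorem for neural networks \cite{GP}.

Smoothness can be recovered by allowing an error and more terms. This approach goes back to K\r{u}rkov\'a \cite{Ku1,Ku2}. Igelnik and Parikh \cite{IP} pursued it with splines that are constant on most of $[0,1]$, and Demb and Sprecher \cite{DS} asked for smooth versions that preserve Kolmogorov's strategy. In response, Song, Cheng, Toscano and Wang \cite{SCTW} constructed, for $d,N\ge2$, superpositions
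\begin{equation}\label{form}
f_N(\bs x)=\sum_{q=1}^N g_q\Big(\sum_{p=1}^d\lambda_p\psi_q(x_p)\Big).
\end{equation}
Here the $\psi_q$ are strictly increasing $C^2$ maps of $[0,1]$ onto itself, generated by shifting one function, and the $\lambda_p$ are positive with sum $1$. Neither depends on $f$. The $g_q$ are $C^2$ and are given explicitly by samples of $f$. The main theorem \cite[Theorem~4.1]{SCTW} asserts that if $0<\alpha\le1$ and
\begin{equation}\label{holder}
|f(\bs x)-f(\bs y)|\le c_\alpha\|\bs x-\bs y\|_2^\alpha,\qquad \bs x,\bs y\in[0,1]^d,
\end{equation}
then
\begin{equation}\label{target}
\|f-f_N\|_\infty\le\Big(1+\frac{d^{\alpha/2}}{2^\alpha}+\frac{2d^{\alpha/2+1}}{N^{1-\alpha}}\Big)\frac{c_\alpha}{N^\alpha}.
\end{equation}
The argument there uses $N$ families of hypercubes. It derives by cases a system of inequalities that orders their images, solves the system through recurrences, and interpolates $f$ at the images of the centers.

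The closest argument to ours is that of Dzhenzher \cite{Dzh}, who studies stability under translations. He labels the boxes of each family by integers in positional notation and makes the outer function constant near each label. We use both devices; positional labels also occur in \cite{Mic,SYZ}. His proof keeps the separate families of boxes, with a sample in every box and a separate part of the outer function for every family. His functions are piecewise linear, the inner ones are not strictly increasing, and his estimate does not imply \eqref{target}.

The purpose of this paper is to obtain \eqref{form} and \eqref{target}, with all the properties listed above, without families of boxes. The main points are as follows.
\begin{itemize}
\item[(i)] All $N$ inner functions of \cite{SCTW} approximately round their argument to the {\em same} grid $\{0,1/N,\dots,1\}$. Counting how many round up and how many round down (Lemma~\ref{round}) replaces the hypercubes, their centers and the boundary cases. The count is the variance formula familiar from stochastic rounding.
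\item[(ii)] Since there is only one grid, there is only one table of values to store. One outer function with equally spaced steps does this (Lemma~\ref{table}), and no separation conditions have to be solved.
\item[(iii)] The resulting bound (Theorem~\ref{main}) improves \eqref{target}: the first term in the bracket disappears and the last is halved.
\item[(iv)] Some change to the outer functions of \cite{SCTW} is unavoidable. With \cite[Definition~3.1]{SCTW} as written, \eqref{target} is false, already for $f(x_1,x_2)=x_1$ (Proposition~\ref{counter}). We also prove \eqref{target} for the parameters and samples of \cite{SCTW}, altering only the pieces of $g_q$ that cause the failure (Proposition~\ref{repair}).
\end{itemize}

Section~\ref{sec:inner} treats the inner functions and Section~\ref{sec:outer} the outer function. The proof is completed in Section~\ref{sec:main}. Section~\ref{sec:centers} establishes (iv) and is not needed for the main theorem. No result of the cited papers is assumed.

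\section{Shape functions and inner functions}\label{sec:inner}

In this section we recall the inner functions of \cite{SCTW} and prove their rounding property. Fix integers $d,N\ge2$, put
\[
h=\frac1N,\qquad \delta=h^2,\qquad M=(N+1)^d-1,\qquad \Gamma=\{0,h,2h,\dots,1\},
\]
and choose any $\eps$ with $0<\eps<1/M$. Then $\nu:=h-\eps$ is positive.

The shape functions are
\[
S(z)=z-\frac{\sin 2\pi z}{2\pi},\qquad P(z)=z^3(6z^2-15z+10),\qquad 0\le z\le1,
\]
extended by $0$ for $z<0$ and by $1$ for $z>1$. On $[0,1]$ their derivatives are $1-\cos2\pi z$ and $30z^2(1-z)^2$, so both are strictly increasing there and belong to $C^2(\mathbb R)$. Set
\begin{equation}\label{phi}
\phi(t)=jh+\nu\,S\Big(\frac{t-jh}{\delta}\Big)+\eps\,P\Big(\frac{t-jh-\delta}{h-\delta}\Big),\qquad jh\le t\le(j+1)h,\quad j\in\mathbb Z.
\end{equation}
Then $\phi$ is strictly increasing and $C^2$, and $\phi(t+h)=\phi(t)+h$. As $\phi(jh-h+\delta)=jh-\eps$ and $\phi(jh)=jh$, we have
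\begin{equation}\label{flat}
jh-\eps\le\phi(t)\le jh\qquad\text{for}\quad jh-h+\delta\le t\le jh.
\end{equation}

\begin{definition}[\bf Inner functions]
For each {\em level} $q=1,\dots,N$ and $x\in[0,1]$, let
\[
\phi_q(x)=\phi\big(x-(q-1)\delta\big),\qquad \psi_q(x)=\phi_q(x)-\phi_q(0).
\]
\end{definition}

Each $\psi_q$ is a strictly increasing $C^2$ map of $[0,1]$ onto itself. Shifting so that a point is exceptional for at most one level is Kolmogorov's device \cite{Kol}; see also \cite{Kah}.

\begin{lemma}[\bf Rounding]\label{round}
For each $x\in[0,1]$ there are a set $\LL(x)$ containing all levels but at most one, and grid points $r_q(x)\in\Gamma$ for $q\in\LL(x)$, such that
\[
r_q(x)-\eps\le\phi_q(x)\le r_q(x),\qquad \frac1N\sum_{q\in\LL(x)}|x-r_q(x)|^2\le\frac{h^2}4.
\]
\end{lemma}

\begin{proof}
Write $x=(i+\theta)h$ with $i$ an integer and $0\le\theta<1$. Then
\[
x-(q-1)\delta=ih+(N\theta-q+1)\delta.
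\]
If $q\le N\theta$, this point lies in $[ih+\delta,(i+1)h]$, and we round up: $r_q(x)=(i+1)h$. (Here $\theta>0$, so $i<N$.) If $q\ge N\theta+1$, it lies in $[ih-h+\delta,ih]$, and we round down: $r_q(x)=ih$. At most one level is left out, and \eqref{flat} gives the first claim. At most $N\theta$ levels round up and at most $N(1-\theta)$ round down. Hence the mean square is at most
\[
\big(\theta(1-\theta)^2+(1-\theta)\theta^2\big)h^2=\theta(1-\theta)h^2\le h^2/4.\qedhere
\]
\end{proof}

\begin{remark}\label{nustar}
The inner functions of \cite{SCTW} correspond to $\nu=\nu^*$, the root in $(0,h)$ of
\begin{equation}\label{nueq}
(h-\nu)(1+\nu)=\frac{h^d}{(1+h)^{d-1}}.
\end{equation}
This choice is allowed here. The right side equals $(1+h)/(M+1)$, so $\eps=h-\nu^*$ satisfies $(M+1)\eps=1+\eps/(1+\nu^*)<1+\eps$, that is, $\eps<1/M$. A simpler choice is $\eps=1/(2M)$.
\end{remark}

\section{The outer function and the approximate superposition}\label{sec:outer}

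We now store the values of $f$ on $\Gamma^d$ in one univariate function. Take the weights
\begin{equation}\label{weights}
\lambda_p=\frac{N(N+1)^{p-1}}{M},\qquad 1\le p\le d,
\end{equation}
which are positive with sum $1$. For a grid point $\bs r=(j_1h,\dots,j_dh)$, the number $M\bs\lambda\cdot\bs r=\sum_pj_p(N+1)^{p-1}$ is the integer with digits $j_p$ in base $N+1$. The points of $\Gamma^d$ can therefore be listed as $\bs y_0,\dots,\bs y_M$ with $\bs\lambda\cdot\bs y_m=m/M$.

\begin{definition}[\bf Approximate superposition]\label{defn}
For $f\in C([0,1]^d)$, let $s_m=f(\bs y_m)/N$ and
\begin{align}
g(t)&=s_0+\sum_{m=0}^{M-1}(s_{m+1}-s_m)\,S\Big(\frac{Mt-m}{1-M\eps}\Big),\label{outer}\\
f_N(\bs x)&=\sum_{q=1}^N g\Big(\sum_{p=1}^d\lambda_p\phi_q(x_p)\Big).\label{fN}
\end{align}
\end{definition}

Clearly $g\in C^2(\mathbb R)$. Since the weights sum to $1$, the function $f_N$ has the form \eqref{form} with $g_q(t)=g(t+\phi_q(0))$.

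\begin{lemma}\label{table}
We have $\min f\le Ng\le\max f$ on $\mathbb R$. Moreover, for each $\bs r\in\Gamma^d$,
\[
Ng(t)=f(\bs r)\qquad\text{whenever}\quad \bs\lambda\cdot\bs r-\eps\le t\le\bs\lambda\cdot\bs r.
\]
\end{lemma}

\begin{proof}
The $m$th factor $S$ in \eqref{outer} rises from $0$ to $1$ on $[\frac mM,\frac{m+1}M-\eps]$. These intervals are disjoint and in increasing order, so the sum telescopes. On the $m$th interval, $g$ lies between $s_m$ and $s_{m+1}$. Elsewhere it equals one of the $s_m$, and on $[\frac mM-\eps,\frac mM]$ it equals $s_m$.
\end{proof}

\section{Main approximation result and the center-based version}

We first prove the error bound and then return to the outer functions of \cite{SCTW}.

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{main}
Let $d,N\ge2$ and $0<\alpha\le1$, and let $f$ satisfy \eqref{holder}. Then the superposition of Definition~\ref{defn} satisfies
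\begin{equation}\label{bound}
\|f-f_N\|_\infty\le\Big(\frac{d^{\alpha/2}}{2^\alpha}+\frac{d^{\alpha/2+1}}{N^{1-\alpha}}\Big)\frac{c_\alpha}{N^\alpha}.
\end{equation}
In particular, \eqref{target} holds.
\end{theorem}

\begin{proof}
Fix $\bs x\in[0,1]^d$ and put $t_q=\sum_p\lambda_p\phi_q(x_p)$, so that $f_N(\bs x)$ is the average of the $N$ numbers $Ng(t_q)$. The set $\LL=\LL(x_1)\cap\dots\cap\LL(x_d)$ omits at most $d$ levels.

For $q\in\LL$, let $\bs r_q=(r_q(x_1),\dots,r_q(x_d))$. Lemma~\ref{round} gives $\bs\lambda\cdot\bs r_q-\eps\le t_q\le\bs\lambda\cdot\bs r_q$, so $Ng(t_q)=f(\bs r_q)$ by Lemma~\ref{table}. For $q\notin\LL$, Lemma~\ref{table} gives $|f(\bs x)-Ng(t_q)|\le\max f-\min f\le c_\alpha d^{\alpha/2}$. Therefore
\[
|f(\bs x)-f_N(\bs x)|\le\frac{c_\alpha}N\sum_{q\in\LL}\|\bs x-\bs r_q\|_2^\alpha+\frac{c_\alpha d^{\alpha/2+1}}N.
\]
By concavity of $u\mapsto u^{\alpha/2}$ (with zeros for the omitted levels) and Lemma~\ref{round},
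\begin{equation}\label{jensen}
\frac1N\sum_{q\in\LL}\|\bs x-\bs r_q\|_2^\alpha\le\Big(\frac1N\sum_{q\in\LL}\|\bs x-\bs r_q\|_2^2\Big)^{\alpha/2}\le\Big(\frac{dh^2}4\Big)^{\alpha/2}.
\end{equation}
This proves \eqref{bound}.
\end{proof}

We add three comments.
\begin{itemize}
\item[(i)] The passage \eqref{jensen} from a second moment to a H\"older estimate is the classical one for Bernstein polynomials.
\item[(ii)] The first term of \eqref{bound} is forced by the samples. The function $f(\bs x)=\operatorname{dist}(\bs x,\Gamma^d)^\alpha$ has $c_\alpha=1$, vanishes on the grid, and has norm $d^{\alpha/2}(2N)^{-\alpha}$.
\item[(iii)] The formulas for $S$ and $P$ played no role. Replacing both by a $C^\infty$ step that increases strictly on $[0,1]$ gives \eqref{bound} with $C^\infty$ inner and outer functions.
\end{itemize}

\subsection{Interpolation at hypercube centers}\label{sec:centers}

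This subsection concerns the exact construction of \cite{SCTW}, which we now recall. Take $\nu=\nu^*$ and $\eps=h-\nu^*$ as in Remark~\ref{nustar}. With $A(s)=(1+hs)/(1+\nu)$, define
\[
Q_{d+1}=0,\quad Q_p=A(Q_{p+1});\qquad T_1=1,\quad T_{p+1}=\tfrac12\big(Q_{p+1}+A^{-1}(T_p)\big)\ \ (p<d),\quad T_{d+1}=0.
\]
The weights are $\lambda_p^*=T_p-T_{p+1}$, and $\Psi_q(\bs x)=\sum_p\lambda_p^*\psi_q(x_p)$.

At level $q$, the points rounded to $jh$ in Lemma~\ref{round} form the interval
\[
I_q^j=[jh-h+q\delta,\;jh+(q-1)\delta]\cap[0,1],\qquad 0\le j\le N.
\]
(Our index $j$ exceeds that of \cite{SCTW} by one.) Its {\em center} is $0$ if $j=0$, is $1$ if $j=N$, and is its midpoint otherwise. Suppressing $q$, write $C_m=I_q^{j_1}\times\dots\times I_q^{j_d}$ for $m=\sum_pj_p(N+1)^{p-1}$. Let $\bs c_m$ be the center of $C_m$, let $\tau_m=\Psi_q(\bs c_m)$, and let $[e_m,\tilde e_m]=\Psi_q(C_m)$. A {\em row} consists of the hypercubes with given $j_2,\dots,j_d$.

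The following separation property is due to \cite[Lemma~3.1 and Theorem~3.1]{SCTW}. We give a direct proof.

\begin{lemma}\label{sep}
All $\lambda_p^*$ are positive, and $\tilde e_m<e_{m+1}$ for $0\le m<M$.
\end{lemma}

\begin{proof}
Let $\rho=h/(1+\nu)$. By \eqref{nueq}, $\eps<\rho^d$, so $Q_1=(1-\rho^d)/(1-\eps)<1=T_1$. If $p<d$ and $T_p>Q_p$, then $A^{-1}(T_p)>Q_{p+1}$, and $T_{p+1}$ lies strictly between these two numbers. By induction, $T_p>Q_p>0$ and $T_p>A(T_{p+1})$ for all $p\le d$; for $p=d$ the second claim is $T_d>Q_d$. The second claim rearranges to
\begin{equation}\label{slack}
\nu\lambda_p^*>\sum_{l<p}\lambda_l^*+\eps T_{p+1},
\end{equation}
which gives $\lambda_p^*>0$ successively.

Now let $\bs x\in C_m$ and $\bs y\in C_{m+1}$, and let $p$ be the highest position at which the digits of $m$ and $m+1$ differ. The difference $\psi_q(y_l)-\psi_q(x_l)$ is at least $-1$ for $l<p$. By \eqref{flat}, it is at least $\nu$ for $l=p$ and at least $-\eps$ for $l>p$. Hence $\Psi_q(\bs y)>\Psi_q(\bs x)$ by \eqref{slack}.
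\end{proof}

Consider the superposition $\sum_qg_q\circ\Psi_q$ with
\begin{equation}\label{centerg}
Ng_q(t)=f(\bs c_0)+\sum_{m=0}^{M-1}\big(f(\bs c_{m+1})-f(\bs c_m)\big)\,S\Big(\frac{t-a_m}{b_m-a_m}\Big).
\end{equation}
The choice $[a_m,b_m]=[\tau_m,\tau_{m+1}]$ for all $m$ is \cite[Definition~3.1]{SCTW}; we call the result $F_N$. The {\em corrected} superposition $\widetilde F_N$ differs only in that $[a_m,b_m]=[\tilde e_m,e_{m+1}]$ when $C_m$ ends a row. In both cases $g_q$ is $C^2$, takes the value $f(\bs c_m)/N$ at $\tau_m$, and satisfies
\begin{equation}\label{range}
\min f\le Ng_q\le\max f.
\end{equation}
At the levels $q=1,N$, one end interval is a point, and \cite{SCTW} allows a special convention. We use only \eqref{range} at these two levels, so the convention does not matter.

The proof in \cite{SCTW} treats $\bs c_m$ and $\bs c_{m+1}$ as neighbors when $\bs x\in C_m$. At the end of a row they lie on opposite faces of the cube, and this affects a fixed proportion of the levels.

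\begin{proposition}\label{counter}
For $d=2$ and $f(x_1,x_2)=x_1$,
\[
\liminf_{N\to\infty}\|f-F_N\|_\infty\ge\int_{1/2}^1S\big(P(z)-\tfrac12\big)\,dz>0.
\]
\end{proposition}

\begin{proof}
Let $\bs x=(1,h)$ and $2\le q\le N-1$. Then $\bs x\in C_m=I_q^N\times I_q^1$, with $\bs c_m=(1,c)$ and $\bs c_{m+1}=(0,c+h)$, where $c$ is the midpoint of $I_q^1$. By \eqref{phi},
\[
\Psi_q(\bs x)-\tau_m=\eps\lambda_2^*\big(P(z_q)-\tfrac12\big),\qquad z_q=\frac{N-q}{N-1}.
\]
For $d=2$ we have $2\lambda_2^*=1/(1+\nu)+\nu/h$. Also \eqref{nueq} reads $h^2=\eps(1+\nu)(1+h)$, so that $\nu^2=h^2-\eps(h+\nu)=\eps(1+h\nu)$. Consequently
\[
\tau_{m+1}-\tau_m=h\lambda_2^*-\lambda_1^*=\eps\lambda_2^*+(1+\nu)\lambda_2^*-1=\eps\lambda_2^*+\frac{\nu^2-\eps}{2h}=\eps\Big(\lambda_2^*+\frac\nu2\Big).
\]
Since $f(\bs x)=f(\bs c_m)=1$ and $f(\bs c_{m+1})=0$, each such level with $z_q\ge\frac12$ gives
\[
f(\bs x)-Ng_q(\Psi_q(\bs x))=S\Big(\kappa_N\big(P(z_q)-\tfrac12\big)\Big),\qquad \kappa_N=\frac{\lambda_2^*}{\lambda_2^*+\nu/2}\to1.
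\]
At all other levels the left side is nonnegative by \eqref{range}. Averaging over $q$ and passing to the limit in the Riemann sum proves the claim.
\end{proof}

The row ends are the only obstruction.

\begin{proposition}\label{repair}
Let $d,N\ge2$ and let $f$ satisfy \eqref{holder}. Then $\widetilde F_N$ satisfies \eqref{target}. The uncorrected $F_N$ satisfies the same bound at all points with $h\le x_1\le1-h$.
\end{proposition}

\begin{proof}
Fix $\bs x$, and let $\LL$ be the set of levels $q\ne1,N$ at which $\bs x$ lies in some $C_m$. At most $d+2\le2d$ levels are omitted. By \eqref{range}, they contribute at most $2c_\alpha d^{\alpha/2+1}/N$ to the error.

Let $q\in\LL$ and $\bs x\in C_m$. By Lemma~\ref{sep}, $Ng_q(\Psi_q(\bs x))$ is a convex combination of the values of $f$ at $\bs c_m$ and at the adjacent centers {\em in the same row}. For $\widetilde F_N$ this is the effect of the correction. For $F_N$ it holds because $h\le x_1\le1-h$ forces $0<j_1<N$. So one of these centers, say $\bs w_q$, satisfies
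\[
|f(\bs x)-Ng_q(\Psi_q(\bs x))|\le c_\alpha\|\bs x-\bs w_q\|_2^\alpha.
\]
We estimate $V_p=\frac1{Nh^2}\sum_{q\in\LL}|x_p-w_{q,p}|^2$. If $x_p$ is at distance $ah$ from an endpoint of $[0,1]$, then it lies in one of the $k$ intervals nearest that endpoint for at most $N\max\{k-a,0\}$ levels. Indeed, for the endpoint $0$ this requires $q-1\ge(a-k+1)N$, and for the endpoint $1$ it requires the same of $N-q$.

Let $p\ge2$, so that $w_{q,p}$ is the center of the interval containing $x_p$. At most one endpoint has $a<1$. Thus the levels at which $w_{q,p}$ is an endpoint contribute at most $\max_{0\le a\le1}a^2(1-a)=4/27$ to $V_p$. At the other levels, the intervals of length $h$ centered at $u_q=(x_p-w_{q,p})/h$ lie in $[-\frac12,\frac12]$. They do not overlap, since midpoints at different levels differ by nonzero multiples of $\delta$. By convexity, these levels contribute $h\sum u_q^2\le\int_{-1/2}^{1/2}u^2\,du=1/12$. Hence $V_p\le4/27+1/12<1/4$.

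For $p=1$, we have $|x_1-w_{q,1}|\le3h/2$ unless $w_{q,1}$ is an endpoint with $3/2<a<2$. At most one endpoint is of this kind, as otherwise $3<N<4$. The count with $k=2$ gives
\[
V_1\le\frac94+\max_{3/2\le a\le2}\Big(a^2-\frac94\Big)(2-a)\le\frac94+\frac72\cdot\frac1{16}<\frac52.
\]
Thus $\sum_pV_p\le(9+d)/4\le(1+\sqrt d/2)^2$, because $d\ge2$. As in \eqref{jensen}, the levels in $\LL$ contribute at most
\[
c_\alpha h^\alpha\big(1+\sqrt d/2\big)^\alpha\le c_\alpha h^\alpha\big(1+d^{\alpha/2}/2^\alpha\big).
\]
Adding the two contributions gives \eqref{target}.
\end{proof}

\subsection{Concluding remarks}

Apart from at most $d$ terms, the superposition \eqref{fN} is an average of values of $f$ at the vertices of a grid cell containing $\bs x$. The outer function is constant wherever the remaining terms evaluate it. For this reason the proof of Theorem~\ref{main} never asks whether consecutive labels belong to nearby points, and the slight rise of the inner functions costs nothing.

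The simplification does not remove the dependence on the dimension. The outer function stores $(N+1)^d$ values, compared with about $N(N+1)^d$ in \cite{SCTW}, and its derivatives are in general not bounded uniformly in $N$.

\begin{thebibliography}{99}

\bibitem{DS} R. Demb and D. Sprecher, A note on computing with Kolmogorov superpositions without iterations, {\em Neural Netw.} 144 (2021), 438--442.

\bibitem{Dzh} S. V. Dzhenzher, Kolmogorov--Arnold against bounded translations, arXiv:2608.30710 (2026).

\bibitem{GP} F. Girosi and T. Poggio, Representation properties of networks: Kolmogorov's theorem is irrelevant, {\em Neural Comput.} 1 (1989), 465--469.

\bibitem{IP} B. Igelnik and N. Parikh, Kolmogorov's spline network, {\em IEEE Trans. Neural Netw.} 14 (2003), 725--733.

\bibitem{Kah} J.-P. Kahane, Sur le th\'eor\`eme de superposition de Kolmogorov, {\em J. Approx. Theory} 13 (1975), 229--234.

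\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, {\em Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{Ku1} V. K\r{u}rkov\'a, Kolmogorov's theorem is relevant, {\em Neural Comput.} 3 (1991), 617--622.

\bibitem{Ku2} V. K\r{u}rkov\'a, Kolmogorov's theorem and multilayer neural networks, {\em Neural Netw.} 5 (1992), 501--506.

\bibitem{Lor} G. G. Lorentz, Metric entropy, widths, and superpositions of functions, {\em Amer. Math. Monthly} 69 (1962), 469--485.

\bibitem{Mic} J. Michalkiewicz, Zmodyfikowane twierdzenia Ko{\l}mogorowa, conference abstract (in Polish), \url{https://old.impan.pl/dzialalnosc/konferencje/konferencje-wspolorganizowane-przez-impan/xxxvi/michalkiewicz.pdf}.

\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang, Neural network approximation: three hidden layers are enough, {\em Neural Netw.} 141 (2021), 160--173.

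\bibitem{SCTW} L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang, Explicit construction of approximate Kolmogorov superpositions with $C^2$-smoothness, arXiv:2508.04392.

\bibitem{Spr} D. A. Sprecher, On the structure of continuous functions of several variables, {\em Trans. Amer. Math. Soc.} 115 (1965), 340--355.

\bibitem{Vit} A. G. Vitushkin, On Hilbert's thirteenth problem, {\em Dokl. Akad. Nauk SSSR} 95 (1954), 701--704.

\end{thebibliography}

\end{document}
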